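# The exact smoothness of sum-of-squares certificates in optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel sum-of-squares estimators of optimal transport rely on writing the duality gap $f(x)+g(y)-\langle x,y\rangle$ of the Brenier potentials as a sum of squares of Sobolev functions. The known construction needs potentials in $H^{m+2}$ to produce squares of functions in $H^m$. We determine exactly which transport problems in $\mathbb R^d$ admit such a representation. For the Sobolev kernel of order $m$, no derivative is lost when $d\ge3$, the square root of a logarithm is lost when $d=2$, and half a derivative is lost when $d=1$. For the product of two Sobolev kernels of order $m$, the necessary and sufficient smoothness is $2m+1-d/2$. As a consequence, the sum-of-squares estimator of the transport map attains the minimax rate with about half the smoothness previously required in high dimension.

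## 1 Introduction

The dual of the quadratic optimal transport (OT) problem asks for two potentials whose gap $f(x)+g(y)-\langle x,y\rangle$ is non-negative on a continuum of points. Kernel sum-of-squares (SoS) methods (Marteau-Ferey et al., 2020; Rudi et al., 2020) require instead that the gap be a sum of squares of functions from a reproducing kernel Hilbert space (RKHS). We call such a decomposition a *certificate*. Being an identity between smooth functions, it can be enforced accurately at few points. Vacher et al. (2021) used this to estimate the Wasserstein distance, and Muzellec et al. (2021) to estimate the transport map at nearly the minimax rate of Hütter and Rigollet (2021). Later work modified the program to reach that rate up to logarithms (Vacher et al., 2024), and accelerated its solution (Lin et al., 2024).

The statistical guarantees in this line of work start from one existence theorem: potentials in $H^{m+2}$ have a certificate in $H^m(X\times Y)$. The two missing derivatives come from Taylor's formula. The same loss appears for general functions with non-degenerate zeros (Rudi et al., 2020; Marteau-Ferey et al., 2024). These results are sufficient conditions. To our knowledge, the following question has not been considered: *which transport problems have a certificate in a given RKHS?*

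The question is also natural for product kernels. The gap belongs to $H^m(X)\otimes H^m(Y)$ as soon as the potentials belong to $H^m$, and this space is nearly as easy to sample as a Sobolev space in $d$ variables. If the certificate had the same mixed smoothness, the dimension $2d$ in the existing rates could be replaced by $d$.

**Contributions.**

1. **A necessary and sufficient condition.** We answer the question for both kernels. For the isotropic kernel, the loss of two derivatives is never needed, and there is no loss at all when $d\ge3$. For the product kernel, a certificate forces the potentials to have $2m+1-d/2$ derivatives, although the gap itself needs only $m$. In both cases, $d$ squares suffice whenever any Hilbert–Schmidt certificate exists.
2. **Sharper rates for the SoS estimator.** For potentials in $H^s$ and $\ell$ sampled constraints, we reduce the subsampling error from $\ell^{-(s-2-d)/2d}$ to $\ell^{-(s-1)/2d}$, up to logarithms. The admissible smoothness starts near $d/2$ instead of $d$, and the statistical term is exactly the minimax rate. The result also covers the Hilbert–Schmidt penalty, for which Muzellec et al. (2021) conjectured such a bound.

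## 2 Notations and background

**Assumption 1 (measures).** The sets $X,Y\subset\mathbb R^d$ are bounded, convex and open. The probability measures $\mu,\nu$ have densities, and their supports are $\bar X$ and $\bar Y$.

Let $Z=X\times Y$. We fix a continuous optimal pair $(f_*,g_*)$ for the problem
$$\inf\ \langle f,\mu\rangle+\langle g,\nu\rangle\quad\text{subject to}\quad f(x)+g(y)\ge\langle x,y\rangle\ \text{ on }\bar Z,$$
and we set
$$G(x,y)=f_*(x)+g_*(y)-\langle x,y\rangle,\qquad \Gamma=\{G=0\}\subset\bar Z .$$
The set $\Gamma$ contains the support of the optimal plan. Hence it projects onto $\bar X$ and onto $\bar Y$, and both potentials are convex.

**Assumption 2 (kernels).** For an integer $m$, the RKHS $\mathcal H$ is one of the following.

- **(I)** The isotropic space $H^m(Z)$, with $m>d+1$. We set $k=m$.
- **(P)** The product space $H^m(X)\otimes H^m(Y)$, with $m>d/2+1$. We set $k=2m$.

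All tensor products are Hilbertian. Thus $\|w\|_{\mathcal H}^2$ is the sum of $\|\partial_x^\alpha\partial_y^\beta w\|_{L^2(Z)}^2$ over $|\alpha|,|\beta|\le m$ with $|\alpha|+|\beta|\le k$, and $k\ge d+2$. Equivalent Hilbert norms, such as those of Matérn kernels, give the same results.

Let $\phi$ be the feature map of $\mathcal H$. For a positive operator $A$, let $q_A(x,y)=\langle\phi(x,y),A\phi(x,y)\rangle_{\mathcal H}$. The existing representation result is the following.

**Theorem 1** (Vacher et al., 2021, Theorem 5). *In case (I), if $f_*\in H^{m+2}(X)$ and $g_*\in H^{m+2}(Y)$, then $G$ is a sum of $d$ squares of functions in $\mathcal H$.*

Their construction is our building block. For a smooth strongly convex function $\varphi$, set
$$W[\varphi](x,y)=\mathbf M^{1/2}(x-z),\qquad z=\nabla\varphi^*(y),\qquad \mathbf M=\int_0^1(1-t)\nabla^2\varphi(z+t(x-z))\,dt. \tag{1}$$
Taylor's formula gives $|W[\varphi]|^2=\varphi(x)+\varphi^*(y)-\langle x,y\rangle$.

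We write $\lesssim$ for inequalities up to constants, $\asymp$ for two-sided ones, and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. A bounded convex domain has an extension operator $\mathsf E$ that is bounded on every $H^t$, $t\ge0$ (Stein, 1970, Chapter VI). In case (P) we extend by $\mathsf E_X\otimes\mathsf E_Y$. In both cases $\mathcal H$ embeds in $C^{1,1/4}(\bar Z)$. We also use a standard product estimate, proved in Appendix A.1.

**Lemma 2.** *Let $\Omega\subset\mathbb R^D$ be bounded, convex and open, and let $a,b\ge0$ be integers. Restriction to the diagonal is bounded from $H^a(\Omega)\otimes H^b(\Omega)$ to $L^2(\Omega)$ if $a+b>D/2$. It is bounded into $H^b(\Omega)$ if $a\ge b$ and $a>D/2$. Consequently $\|q_A\|_{\mathcal H}\lesssim\|A\|_{\rm HS}$ and $\|vw\|_{\mathcal H}\lesssim\|v\|_{\mathcal H}\|w\|_{\mathcal H}$.*

## 3 Exact smoothness of certificates

We define a class $\mathcal B$ of potentials. In case (I), it consists of the functions $f\in H^m(X)$ such that
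$$\mathcal I(f):=\iint_{X\times X}\frac{|D^mf(x)-D^mf(z)|^2}{|x-z|^2}\,dx\,dz<\infty .$$
In case (P), it is $H^{2m+1-d/2}(X)$. Lemma 4 below identifies $\mathcal B$ as follows.

| Kernel | Dimension | Class $\mathcal B$ |
|---|---|---|
| (I) | $d=1$ | $H^{m+1/2}(X)$ |
| (I) | $d=2$ | restrictions of functions $u$ with $\int\langle\xi\rangle^{2m}\log(1+\langle\xi\rangle)\lvert\widehat u\rvert^2<\infty$ |
| (I) | $d\ge3$ | $H^m(X)$ |
| (P) | $d\ge1$ | $H^{2m+1-d/2}(X)$ |

**Theorem 3.** *Under Assumptions 1 and 2, the following are equivalent.*

- *(a) $G=q_A$ for a positive Hilbert–Schmidt operator $A$ on $\mathcal H$.*
- *(b) $G=w_1^2+\dots+w_d^2$ with $w_1,\dots,w_d\in\mathcal H$.*
- *(c) $f_*\in\mathcal B$, and $\nabla^2f_*$ is positive definite on $\bar X$.*

In particular, these conditions are equivalent to the existence of a certificate of finite trace. By symmetry, they are also equivalent to (c) for $g_*$.

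**Proof.** The implication (b)⇒(a) holds with $A=\sum_iw_i\otimes w_i$. The rest of the proof has three parts.

1. For (c)⇒(b), we use at distance $r$ from $\Gamma$ the certificate (1) of the potential smoothed at scale $r$, and then correct its length. Smoothing at the scale of the distance is borrowed from Whitney's extension method (Stein, 1970, Chapter VI).
2. For (a)⇒(c) in case (I), we use that the top derivatives of the certificate enter $D^mG$ multiplied by functions vanishing on $\Gamma$.
3. For (a)⇒(c) in case (P), we bound finite differences of $f_*$ by mixed differences of the certificate.

**Smoothing the potential.** Let $\sigma=k+1-d/2$, so that $\sigma\ge d/2+3$. For $N\ge1$, let
$$R(N)=N^{2m}\sum_{1\le2^j\le N}2^{j(2k-2m+2-d)}\ \gtrsim\ N^{2m}+N^{2\sigma}. \tag{2}$$

**Lemma 4.** *A function belongs to $\mathcal B$ if and only if it is the restriction of some $u$ with $\int R(\langle\xi\rangle)|\widehat u|^2<\infty$. In particular $\mathcal B\subset C^2(\bar X)$. Under (c), $f_*$ is the restriction of $f=q+u$, where $u$ is as above, $q$ is a quadratic polynomial, and $cI\preceq\nabla^2f\preceq CI$ on $\mathbb R^d$ with $c>0$.*

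The proof is in Appendix A.2. Assume (c) and let $g=f^*$. The optimal plan is carried by the graph of $\nabla f$, so $\nabla f(\bar X)=\bar Y$ and $g=g_*$ on $\bar Y$.

Let $\rho$ be a regularized distance to the graph of $\nabla f$ in $\mathbb R^{2d}$ (Stein, 1970, Chapter VI, Theorem 2). It is smooth off the graph, and
$$\rho\asymp|y-\nabla f(x)|\asymp|x-\nabla g(y)|,\qquad|D^l\rho|\lesssim\rho^{1-l}. \tag{3}$$

Let $\widehat{u_j}=\Psi(2^{-j}\cdot)\widehat u$, where $\Psi$ is smooth and even, equals $1$ for $|\xi|\le1$, and vanishes for $|\xi|\ge2$. Set
$$f_j=q+u_j,\qquad a_j=\|u_{j+1}-u_j\|_{L^2},\qquad\bar a_j^2=\sum_{i\ge j}4^{(i-j)m}a_i^2 .$$
Exchanging the sums produces the weight (2):
$$\sum_{j\ge0}4^{j\sigma}\bar a_j^2=\sum_{i\ge0}R(2^i)a_i^2<\infty . \tag{4}$$
Hence $\bar a_j\lesssim2^{-j(d/2+3)}$, and Bernstein's inequality gives
$$\|D^p(f-f_j)\|_\infty\lesssim2^{j(p-3)}\quad(p\le2),\qquad\|D^pf_j\|_\infty\lesssim2^{j(p-2)}\quad(p\ge2). \tag{5}$$
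The $f_j$ are therefore uniformly strongly convex for $j\ge j_0$. We take $j_0$ large; implicit constants do not depend on it. Let $g_j=f_j^*$, $W_j=W[f_j]$ and $G_j=|W_j|^2$.

**Lemma 5.** *Let $j\ge j_0$, $r=2^{-j}$ and $0\le l\le k$.*

- *(i) $|D^lW_j|\lesssim r^{-l}(r+\rho)$ everywhere, and $|W_j|\gtrsim\rho$ where $\rho\ge r/4$.*
- *(ii) $\int_{Z\cap\{\rho\le r\}}|D^lW_j|^2\lesssim r^d(1+\|u_j\|_{H^{k+1}}^2)$.*
- *(iii) There is a function $b_j$ with $\|b_j\|_{L^2(\mathbb R^d)}\lesssim a_j$ such that $|D^l(W_{j+1}-W_j)(x,y)|\lesssim r^{-l-1}b_j(x')$ whenever $\rho(x,y)\le8r$ and $|x'-x|\le8r$.*
- *(iv) For $J>j$ and $e\in\{f_J-f_j,\ g_J-g_j\}$, we have $\|e\|_{L^2}+r^m\|D^me\|_{L^2}\lesssim\bar a_j$.*

The proof is in Appendix A.3.

**Gluing the scales.** Fix $J>j_0$, and a smooth $\chi$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Define
$$V=W_{j_0}+\sum_{j_0\le j<J}\chi(2^j\rho)(W_{j+1}-W_j),\qquad
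w=\begin{cases}\sqrt{G_J}\,V/|V|&\text{if }\rho>2^{-J-1},\\ W_J&\text{if }\rho\le2^{-J}.\end{cases}$$
On the overlap, $V=W_J\ne0$ and the two formulas agree. We show below that $V$ does not vanish farther from the graph. Thus $w$ is smooth and $|w|^2=G_J$. It remains to bound $\|w\|_{\mathcal H}$ independently of $J$.

Let $j_0\le j<J$ and $r=2^{-j}$. Cover the shell $Z\cap\{r/2<\rho\le r\}$ by the cubes $Q=B\times B'$ that meet it in a grid of side $c_0r$. Choose the constant $c_0$ so that $\operatorname{diam}Q\le r$ and $r/4<\rho<2r$ on $Q$. By (3), each $B$ and each $B'$ occurs in boundedly many of these cubes.

Let $\|\cdot\|_Q$ denote the norm of $\mathcal H$ computed after dilating $Q$ to the unit cube. By Lemma 2 it is submultiplicative up to a constant. Moreover,
$$\|F\|_{\mathcal H(Q)}\lesssim r^{d-k}\|F\|_Q,\qquad\|F\|_Q\lesssim\sum_{l\le k}r^l\sup_Q|D^lF| .$$
A function of $x$ alone needs only $m$ derivatives, integrated over $B$:
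$$\|F\|_Q\lesssim r^{-d/2}\big(\|F\|_{L^2(B)}+r^m\|D^mF\|_{L^2(B)}\big). \tag{6}$$
The same holds for a function of $y$ alone. Set
$$\epsilon_Q=\sum_{l\le k}r^{l+1}\sup_Q|D^l(V-W_j)|+\|f_J-f_j\|_Q+\|g_J-g_j\|_Q .$$
On $Q$, the function $V-W_j$ is a combination of the $W_{i+1}-W_i$ with $|i-j|\le1$. The coefficients have $l$-th derivatives $O(r^{-l})$. Hence (iii), (iv) and (6) give
$$\sum_Q\epsilon_Q^2\lesssim r^{-d}\bar a_{j-1}^2\lesssim r^6. \tag{7}$$
Together with (i), this shows that $|V|\asymp r$ and $|D^lV|\lesssim r^{1-l}$ on $Q$. Therefore $\||V|^{-2}\|_Q\lesssim r^{-2}$. Now $w=V\sqrt{1+\gamma}$, where
$$\gamma=\frac{(f_J-f_j)(x)+(g_J-g_j)(y)-(V-W_j)\cdot(V+W_j)}{|V|^2},\qquad\|\gamma\|_Q\lesssim\frac{\epsilon_Q}{r^2}\lesssim r .$$
For $j_0$ large, the binomial series converges in $\|\cdot\|_Q$ and gives $\|\sqrt{1+\gamma}-1\|_Q\lesssim\|\gamma\|_Q$. So $\|w-W_j\|_Q\lesssim\epsilon_Q/r$, and (7) yields
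$$\sum_Q\|w-W_j\|_{\mathcal H(Q)}^2\lesssim r^{2d-2k-2}\,r^{-d}\,\bar a_{j-1}^2=4^{j\sigma}\bar a_{j-1}^2 .$$

On $Z\cap\{\rho>2^{-j_0}\}$ we have $w=W_{j_0}\sqrt{1+\gamma}$ with $\gamma=(G_J-G_{j_0})/G_{j_0}$. Cover this region by finitely many cubes of side $c_02^{-j_0}$. By (i), (iv) and (6), again $\|\gamma\|_Q\lesssim2^{-j_0}$. This region therefore contributes at most a constant $C(j_0)$.

Finally, apply (ii) to $W_j$ on each shell and to $W_J$ on $\{\rho\le2^{-J}\}$. We obtain
$$\|w\|_{\mathcal H}^2\lesssim C(j_0)+\sum_j4^{j\sigma}\bar a_{j-1}^2+\sum_j2^{-jd}\big(1+\|u_j\|_{H^{k+1}}^2\big).$$
The first sum is finite by (4). The second is $\lesssim1+\|u\|_{H^\sigma}^2$ by Plancherel's theorem. As $J\to\infty$, a subsequence converges weakly in $\mathcal H^d$, hence pointwise. Since $G_J\to G$ on $Z$, this proves (b).

**First consequences of a certificate.** Assume (a). Write $A=\sum_i\lambda_ie_i\otimes e_i$ with $(e_i)$ orthonormal, $\lambda_i>0$ and $\sum_i\lambda_i^2<\infty$. Then $G=\sum_i\lambda_ie_i^2$, so every $e_i$ vanishes on $\Gamma$. The embedding $\mathcal H\subset C^1(\bar Z)$ and Bessel's inequality give
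$$G\lesssim\sum_ie_i^2\lesssim\operatorname{dist}(\cdot,\Gamma)^2. \tag{8}$$
For $(x,y)\in\Gamma$ and $x'\in\bar X$, it follows that
$$0\le f_*(x')-f_*(x)-\langle y,x'-x\rangle=G(x',y)\lesssim|x'-x|^2 .$$
These inequalities determine $y$ from $x$, also when $x\in\partial X$, and they show that $\nabla f_*$ is Lipschitz. The same holds for $g_*$. Thus $\Gamma$ is the graph of a bi-Lipschitz bijection $T=\nabla f_*:\bar X\to\bar Y$, and $T(X)=Y$ by invariance of domain. This gives the lower bound on the Hessian in (c). Since $G\in\mathcal H$ by Lemma 2, we also have $f_*\in H^m(X)$.

**Necessity for the isotropic kernel.** Let $|\alpha|=m$. The Leibniz rule gives
$$\partial^\alpha f_*(x)=\partial_x^\alpha G=P+U,\qquad P=2\sum_i\lambda_ie_i\,\partial_x^\alpha e_i, \tag{9}$$
where $U$ collects the terms in which both factors are differentiated. By Cauchy–Schwarz and (8), $P/\operatorname{dist}(\cdot,\Gamma)\in L^2(Z)$.

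Each term of $U$ and of $\nabla_xU$ is the diagonal of an element of $H^a(Z)\otimes H^b(Z)$ with $a,b\ge0$ and $a+b\ge m-1>d$. By Lemma 2, $U$ and $\nabla_xU$ belong to $L^2(Z)$. Since $T$ is bi-Lipschitz,
$$F(x,z):=\frac{|P(x,Tz)|}{|x-z|}+|\nabla_xU(x,Tz)|\ \in L^2(X\times X).$$
For almost all $x,x+h,z\in X$ with $2|h|\le|z-x|\le3|h|$, equation (9) gives
$$|\partial^\alpha f_*(x+h)-\partial^\alpha f_*(x)|\le4|h|\Big(F(x,z)+F(x+h,z)+\int_0^1F(x+th,z)\,dt\Big).$$
For $|h|$ small, the admissible $z$ have measure $\gtrsim|h|^d$, because $X$ satisfies a uniform cone condition. We square, average over $z$, and integrate over $x$:
$$\int_{X\cap(X-h)}\frac{|\partial^\alpha f_*(x+h)-\partial^\alpha f_*(x)|^2}{|h|^2}\,dx\lesssim|h|^{-d}\iint_{|h|\le|x-z|\le4|h|}F^2 .$$
The integral of the right side over $h$ is $\lesssim\|F\|_{L^2}^2$. Steps $h$ bounded away from zero are controlled by $\|f_*\|_{H^m}$. Hence $\mathcal I(f_*)<\infty$.

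**Necessity for the product kernel.** We first straighten $\Gamma$.

**Lemma 6.** *In case (P), under (a), the map $e\mapsto e(x,Tz)$ is bounded from $\mathcal H$ to $H^m(X)\otimes H^m(X)$.*

The proof is in Appendix A.4. The functions $F_i(x,z)=e_i(x,Tz)$ vanish on the diagonal, and
$$\sum_i\lambda_iF_i(x,z)^2=f_*(x)-f_*(z)-\langle\nabla f_*(z),x-z\rangle .$$
With $\Phi(x,z)=2f_*(x)+\langle\nabla f_*(x),z-x\rangle$, the antisymmetric part of this identity reads
$$\Phi(x,z)-\Phi(z,x)=\sum_i\lambda_i\big(F_i(x,z)^2-F_i(z,x)^2\big). \tag{10}$$

Let $p=m+2$, and consider real arrays indexed by $\{0,\dots,4p\}^2$. Write $\Delta_1,\Delta_2$ for the forward differences in the two indices, $F^\top$ for the transpose, and $|F|$ for the largest absolute value of an entry. Products of arrays are entrywise.

**Lemma 7.** *There is a linear form $\Lambda$ on arrays with the following properties.*

- *(i) If $F$ is a polynomial of degree less than $2p$ in its first index, then $\Lambda F=0$.*
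- *(ii) If $F$ is a polynomial of degree less than $2p$ in its second index, then $\Lambda F$ is the $4p$-th difference of the diagonal of $F$.*
- *(iii) If $F$ vanishes on the diagonal, then*
$$|\Lambda(F^2-(F^\top)^2)|\lesssim|F|\,|\Delta_1^p\Delta_2^pF|+\big(|\Delta_1^pF|+|\Delta_2^pF|\big)\sum_{a=1}^{p-1}|\Delta_1^a\Delta_2^{p-a}F| .$$

Given $x,h\in\mathbb R^d$, we identify a function $F$ with the array $(F(x+ah,x+bh))_{a,b}$.

**Lemma 8.** *Let $m>d/2+1$, and let $F$ have norm at most $1$ in $H^m(\mathbb R^d)\otimes H^m(\mathbb R^d)$. Then $|\Delta_1^pF|+|\Delta_2^pF|\lesssim|h|^{m-d/2}$. Moreover, for $1\le a\le p-1$,*
$$\iint\Big(\frac{|\Delta_1^p\Delta_2^pF|^2}{|h|^{4m}}+\frac{|\Delta_1^a\Delta_2^{p-a}F|^2}{|h|^{2m+2+d}}\Big)dx\,dh\lesssim1 .$$

The proofs are in Appendices A.5 and A.6. Extend the $F_i$ by $\mathsf E\otimes\mathsf E$, and let $x,x+4ph\in X$. Since $\Phi$ is affine in its second variable, $\Lambda$ maps the left side of (10) to $2\Delta_h^{4p}f_*(x)$, where $\Delta_h$ is the difference with step $h$.

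By (8), $\sum_i|F_i|^2\lesssim|h|^2$. By Lemmas 6 and 8 and Bessel's inequality, $\sum_i(|\Delta_1^pF_i|+|\Delta_2^pF_i|)^2\lesssim|h|^{2m-d}$. Lemma 7(iii) and Cauchy–Schwarz then give
$$|\Delta_h^{4p}f_*(x)|^2\lesssim\sum_i\lambda_i^2\Big(|h|^2|\Delta_1^p\Delta_2^pF_i|^2+|h|^{2m-d}\sum_{a=1}^{p-1}|\Delta_1^a\Delta_2^{p-a}F_i|^2\Big).$$
Divide by $|h|^{2\sigma+d}=|h|^{4m+2}$ and apply Lemma 8:
$$\iint_{x,\,x+4ph\in X}\frac{|\Delta_h^{4p}f_*(x)|^2}{|h|^{2\sigma+d}}\,dx\,dh\lesssim\sum_i\lambda_i^2<\infty .$$
On a bounded Lipschitz domain, and for $0<\sigma<4p$, an $L^2$ function belongs to $H^\sigma$ exactly when this integral is finite (Dispa, 2003; Triebel, 2006, Theorem 1.118). Since $\sigma=2m+1-d/2$, this proves (c). ∎

**Discussion and remarks.**

*Remark 9.* Here is a heuristic for the role of the dimension; it is not used in the proofs. Perturb $|x|^2/2$ by a Fourier mode of frequency $\zeta$. The first-order correction $v$ to the certificate solves $\sqrt2\,(x-y)\cdot v=e^{i\zeta\cdot x}-e^{i\zeta\cdot y}$. In Fourier variables, $v$ is then a flow from $(\zeta,0)$ to $(0,\zeta)$ within a $d$-dimensional plane. Its least energy is an effective resistance, of order $R(|\zeta|)$. The factors $N$, $\log N$ and $1$ of case (I) are the resistances of $\mathbb Z^d$ across distance $N$. So no smoothness is lost exactly when the simple random walk is transient.

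*Remark 10.* The absence of loss is specific to the additive form of $G$. Let $d\ge3$, and let $F\asymp|x-y|^2$ have a Hilbert–Schmidt certificate in $H^m(X\times X)$. The decomposition $P+U$ in (9) and Hardy's inequality give $\partial_{x_1}^mF/|x-y|\in L^2$. This fails for
$$F=|x-y|^2+\sum_j2^{-j}N_j^{-m}\psi_j\cos(N_jx_1)\in H^m .$$
Here the $\psi_j$ are $L^2$-normalized bumps with disjoint supports at distance $\asymp2^{-j}$ from the diagonal, and $N_j$ grows fast enough. Thus Theorem 3 does not extend to general functions with non-degenerate zeros.

## 4 Minimax rates with less smoothness

Let $d\ge3$. Then $\mathcal B=H^s(X)$, with $s=m$ in case (I) and $s=2m+1-d/2$ in case (P). Let $\hat\mu,\hat\nu$ be the empirical measures of $n$ i.i.d. samples from $\mu$ and from $\nu$. Let $(\tilde x_j,\tilde y_j)_{j\le\ell}$ be i.i.d. with law $\varrho$, which is either $\mu\otimes\nu$ or the uniform law on $Z$. These points may be the data themselves.

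We consider the program of Muzellec et al. (2021), with the spaces matched by Theorem 3:
$$\begin{gathered}\min_{f,\,g,\,A\succeq0}\ \langle f,\hat\mu\rangle+\langle g,\hat\nu\rangle+\lambda\big(\|f\|_{H^s(X)}^2+\|g\|_{H^s(Y)}^2+\operatorname{pen}(A)\big)\\
\text{subject to}\quad f(\tilde x_j)+g(\tilde y_j)-\langle\tilde x_j,\tilde y_j\rangle=q_A(\tilde x_j,\tilde y_j),\qquad j\le\ell .\end{gathered} \tag{11}$$
Here $\operatorname{pen}(A)$ is either $\operatorname{tr}A$ or $\|A\|_{\rm HS}^2$. As in that paper, (11) reduces to a convex problem over an $\ell\times\ell$ matrix.

**Theorem 11.** *Let $d\ge3$. Assume that the conditions of Theorem 3 hold and that the densities are bounded above and away from zero. There are constants $C_1,C_2$ such that, for $\delta\in(0,1)$ and*
$$C_1\Big[\Big(\frac{\log(2/\delta)}n\Big)^{\frac{2s-2}{2s+d-4}}+\Big(\frac{\log^2(2\ell/\delta)}\ell\Big)^{\frac{k-d/2}{2d}}\Big]\le\lambda\le1,$$
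*the solutions of (11) satisfy, with probability at least $1-3\delta$,*
$$\|\nabla\hat f-\nabla f_*\|_{L^2(\mu)}^2+\|\nabla\hat g-\nabla g_*\|_{L^2(\nu)}^2\le C_2\lambda .$$
*The constants depend only on $X,Y,d,m$, the bounds on the densities, $\|f_*\|_{H^s}$, and the lower bound on $\nabla^2f_*$.*

Note that $k-d/2$ equals $s-d/2$ in case (I) and $s-1$ in case (P).

**Proof.** We follow Muzellec et al. (2021) in bounding the error and the norm of the solution together. The additional observation is that the constraint violation only needs to be small along couplings with bounded marginals.

**Lemma 12.** *Let $\varepsilon=C_0(\log^2(2\ell/\delta)/\ell)^{1/2d}$ with $C_0$ large, and assume $\varepsilon\le1/2$. With probability at least $1-\delta$,*
$$\int|\psi|\,d\pi\lesssim\sqrt L\,\varepsilon^{k-d/2}\|\psi\|_{\mathcal H}$$
*for all $\psi\in\mathcal H$ vanishing at the points $(\tilde x_j,\tilde y_j)$, and all probability measures $\pi$ on $Z$ whose marginals have densities at most $L$.*

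The proof is in Appendix B. Let $u=\hat f-f_*$ and $v=\hat g-g_*$. Let $a^2$ be the error to be bounded, and set
$$\mathcal D=\langle u,\mu\rangle+\langle v,\nu\rangle,\qquad N^2=1+\|\hat f\|_{H^s}^2+\|\hat g\|_{H^s}^2+\operatorname{pen}(\hat A).$$

**Lower bound on $\mathcal D$.** The violation $\psi=G+u(x)+v(y)-q_{\hat A}$ vanishes at the constraint points, and $\|\psi\|_{\mathcal H}\lesssim N^2$ by Lemma 2. Also $\|u\|_{C^2}\lesssim N$.

Let $t=c_1/N$ with $c_1$ small, and let $O=\{x\in X:x-t\nabla u(x)\in X\}$. Let $\pi$ be the image of $\mu$ under $x\mapsto(x-t\mathbf 1_O(x)\nabla u(x),Tx)$. Its marginals have bounded densities, because $t\nabla u$ is $\frac12$-Lipschitz. Lemma 12, the inequality $q_{\hat A}\ge0$ and Taylor's formula give
$$-C\varepsilon^{k-d/2}N^2\le\int\big(G+u(x)+v(y)\big)d\pi\le\mathcal D-\frac t2\int_O|\nabla u|^2d\mu .$$

We now pass from $O$ to $X$. Fix a ball $B(x_0,r_0)\subset X$, and set
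$$\theta(x)=3t|\nabla u(x)|/r_0,\qquad\Theta(x)=x+\theta(x)(x_0-x).$$
For $c_1$ small, we have $\theta\le1$, the map $\Theta-\mathrm{id}$ is $\frac12$-Lipschitz, and $|\nabla u(\Theta(x))-\nabla u(x)|\le\frac12|\nabla u(x)|$. By convexity $B(\Theta(x),\theta(x)r_0)\subset X$, so $\Theta(x)\in O$. Therefore
$$\int_X|\nabla u|^2\le4\int_X|\nabla u\circ\Theta|^2\lesssim\int_O|\nabla u|^2 .$$
The same argument applies to $v$, and we obtain
$$\mathcal D\ge ca^2/N-C\varepsilon^{k-d/2}N^2. \tag{12}$$

**Upper bound on $\mathcal D$.** Equip $H^s(X)$ with the squared norm $\|\cdot\|_{H^1}^2+\lambda\|\cdot\|_{H^s}^2$. By extension and Cauchy–Schwarz, point evaluations have squared norm at most a constant times
$$\int\big(\langle\xi\rangle^2+\lambda\langle\xi\rangle^{2s}\big)^{-1}d\xi\lesssim\lambda^{-\frac{d-2}{2s-2}} .$$
The mean of $n$ i.i.d. Hilbert space vectors of norm at most $K$ deviates from its expectation by $O(K\sqrt{\log(2/\delta)/n})$ with probability $1-\delta$ (Pinelis, 1994). By the choice of $\lambda$, the dual norm of $\mu-\hat\mu$ is then $O(\sqrt\lambda)$. Subtracting the mean of $u$ and applying Poincaré's inequality gives $\langle u,\mu-\hat\mu\rangle\lesssim\sqrt\lambda\,a+\lambda N$. The same holds for $v$.

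By Theorem 3, $(f_*,g_*,\sum_iw_i\otimes w_i)$ is feasible for (11). The proof of that theorem bounds its penalty in terms of the quantities listed in the statement. Comparing objective values gives
$$\mathcal D+\lambda N^2\le C\big(\sqrt\lambda\,a+\lambda N\big). \tag{13}$$

**Combining the bounds.** For $C_1$ large, the last term of (12) is at most $\lambda N^2/2$ in absolute value. Moreover, $C\sqrt\lambda\,a\le ca^2/(2N)+C'\lambda N$. So (12) and (13) give $a^2/N+\lambda N^2\lesssim\lambda N$. Hence $N\lesssim1$ and $a^2\lesssim\lambda$. ∎

*Remark 13.* The first term in Theorem 11 is the minimax rate of Hütter and Rigollet (2021) for maps of smoothness $s-1$. In case (P), it is reached with $\ell\asymp n^{4d/(2s+d-4)}\log^2n=o(n^2)$ constraints. The smallest admissible $s$ is $d/2+4$ for odd $d$ and $d/2+5$ for even $d$, against $d+4$ in Theorem 1. With only the $n$ data pairs as constraints, the rate is reached when $s>3d/2+2$. The bound of Muzellec et al. (2021) needs $s>2.68\,d$ to approach it.

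*Remark 14.* Theorem 11 improves the guarantees of the SoS program, and its constants may still be exponential in $d$. For smooth densities, plug-in estimators also attain the minimax rate (Manole et al., 2024; Balakrishnan and Manole, 2025). Theorem 3 is stated for integer $m$ and does not address bounded operators that are not Hilbert–Schmidt.

## A Additional proofs

### A.1 Proof of Lemma 2

Extend $K$ by $\mathsf E\otimes\mathsf E$. The Fourier transform of $x\mapsto K(x,x)$ is a multiple of $\int\widehat K(\xi,\zeta-\xi)\,d\xi$. The first claim follows from Cauchy–Schwarz, since
$$\langle\xi\rangle^{-2a}\langle\zeta-\xi\rangle^{-2b}\le\langle\xi\rangle^{-2(a+b)}+\langle\zeta-\xi\rangle^{-2(a+b)}$$
has integral bounded uniformly in $\zeta$. The second claim follows from the first by the Leibniz rule.

Apply the second claim on $Z$ in case (I), and on each of $X$ and $Y$ in case (P). This shows that restriction to the diagonal is bounded from $\mathcal H\otimes\mathcal H$ to $\mathcal H$, which gives the last two estimates. ∎

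### A.2 Proof of Lemma 4

**Identification of $\mathcal B$.** In case (P), $R(N)\asymp N^{2\sigma}$ and there is nothing to prove. In case (I),
$$R(N)\asymp N^{2m}\int_0^{1/2}\min(1,tN)^2\,t^{d-3}\,dt. \tag{14}$$
Plancherel's theorem then shows that the restriction of any such $u$ has $\mathcal I<\infty$.

Conversely, let $f\in\mathcal B$. Take a probability density $\kappa\in C_c^\infty(X)$, and set $f_t(x)=\int f((1-t)x+tv)\kappa(v)\,dv$ for $0<t\le1/2$. Then $\|f_t\|_{H^m}\lesssim\|f\|_{H^m}$ and $\|f-f_t\|_{H^{m-1}}\lesssim t\|f\|_{H^m}$. With $H(x,v)=D^mf((1-t)x+tv)-D^mf(x)$, we have
$$D^mf_t=(1-t)^m\Big(D^mf+\int H\kappa\,dv\Big),\qquad D^{m+1}f_t=-\frac{(1-t)^{m+1}}t\int H\otimes\nabla\kappa\,dv .$$
Consequently,
$$K(t):=\|f-f_t\|_{H^m}^2+t^2\|f_t\|_{H^{m+1}}^2\lesssim t^2\|f\|_{H^m}^2+t^{-d}\iint_{|x-z|\le Ct}|D^mf(x)-D^mf(z)|^2 .$$
It follows that $\int_0^{1/2}K(t)t^{d-3}dt\lesssim\|f\|_{H^m}^2+\mathcal I(f)$. Writing $\mathsf Ef=\mathsf E(f-f_t)+\mathsf Ef_t$ gives
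$$\int\min(1,t\langle\xi\rangle)^2\langle\xi\rangle^{2m}|\widehat{\mathsf Ef}|^2\lesssim K(t).$$
We conclude by (14).

**Convex extension.** Under (c), the Hessian of $\mathsf Ef_*$ is bounded on $\mathbb R^d$, and uniformly positive on an open neighborhood $O$ of $\bar X$. By compactness, there are finitely many closed balls $\bar B(c_i,r_i)\supset\bar X$ whose intersection lies in $O$.

Let $\vartheta$ be smooth and convex, zero on $(-\infty,0]$, strictly increasing on $(0,\infty)$, and affine on $[1,\infty)$. The convex function $\psi=\sum_i\vartheta(|x-c_i|^2-r_i^2)$ vanishes on $\bar X$, and its Hessian is uniformly positive outside $O$. It differs from a quadratic polynomial by a test function. So $f=\mathsf Ef_*+L\psi$ has the required properties for $L$ large. ∎

### A.3 Proof of Lemma 5

**Two preliminary bounds.** Let $\varphi$ have Hessian bounded above and below, and give $D^p\varphi$ the weight $p-2$. In (1) we have $Dz=\nabla^2\varphi(z)^{-1}$, so each differentiation in $(x,y)$ raises the total weight by one. Hence $D^l\mathbf M^{1/2}$ is a sum of integrals of products of total weight $l$, with bounded coefficients. The factors are derivatives $D^p\varphi$, $p\ge3$, evaluated on the segment $[z,x]$. The same holds for $D^{l+1}(x-z)$. Young's inequality gives, for $l\ge1$,
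$$|D^lW[\varphi]|\lesssim\omega_{l-1}+|x-z|\,\omega_l,\qquad\omega_0=1,\quad\omega_l=\sum_{p=3}^{l+2}\sup_{[z,x]}|D^p\varphi|^{l/(p-2)}. \tag{15}$$

Next, let $v^\sharp(x)=\sup_{|x'-x|\le Lr}|v(x')|$, where $L$ is a large constant. If $\widehat v$ is supported in $\{|\xi|\le4/r\}$, then $v=v*\kappa_r$, where $\kappa_r$ is a dilate of a fixed Schwartz function. Hence $v^\sharp\le|v|*\kappa_r^\sharp$, and
$$\|v^\sharp\|_{L^b}\lesssim\|v\|_{L^b}\qquad(1\le b\le\infty). \tag{16}$$

Let $v_j=u_{j+1}-u_j$ and $\varphi_t=f_j+tv_j$ for $t\in[0,1]$. By (5), $z_t=\nabla\varphi_t^*(y)$ satisfies $|z_t-\nabla g(y)|\lesssim r^2$. In particular $|x-z_t|\lesssim r$ where $\rho\le8r$.

**Proof of (i).** By (5), $\omega_l\lesssim r^{-l}$. Also $|W_j|\asymp|x-z_0|$. Both claims now follow from (3) and (15).

**Proof of (ii).** On $\{\rho\le r\}$, the supremum in (15) is at most $(D^pu_j)^\sharp(x)$. By (16) and the Gagliardo–Nirenberg inequality, for $3\le p\le l+2$,
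$$\int\big((D^pu_j)^\sharp\big)^{\frac{2l}{p-2}}dx\lesssim\|D^2u_j\|_\infty^{\frac{2l}{p-2}-2}\|D^{l+2}u_j\|_{L^2}^2\lesssim\|D^{l+2}u_j\|_{L^2}^2 .$$
Moreover $r\|D^{l+2}u_j\|_{L^2}\lesssim\|D^{l+1}u_j\|_{L^2}$. For each $x$, the set $\{y:\rho(x,y)\le r\}$ has measure $O(r^d)$. Integrating the square of (15) proves the claim for $l\ge1$, and $l=0$ follows from (i).

**Proof of (iii).** Let $b_j=\sum_{p\le k+2}r^p(D^pv_j)^\sharp$. Then $\|b_j\|_{L^2}\lesssim a_j$ by (16).

We have $\partial_tz_t=-\nabla^2\varphi_t(z_t)^{-1}\nabla v_j(z_t)$. So $D^l\partial_tW[\varphi_t]$ consists of products as above, with exactly one factor $D^pv_j$, where $1\le p\le l+2$. Give this factor the weight $p-2$. Each product then has total weight $l-1$, or total weight $l$ and an extra factor $x-z_t=O(r)$.

By (5), a derivative of $\varphi_t$ of weight $i$ is $O(r^{-i})$. The factor $D^pv_j$ is at most $r^{-(p-2)}r^{-2}b_j(x')$. Every product is therefore $O(r^{-l-1}b_j(x'))$. Integrate over $t$.

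**Proof of (iv).** Since $\partial_t\varphi_t^*(y)=-v_j(z_t)$, the chain rule and (5) give
$$|D^l(g_{j+1}-g_j)(y)|\lesssim r^{-l}\int_0^1\sum_{p\le l}r^p|D^pv_j(z_t)|\,dt .$$
The maps $y\mapsto z_t$ are uniformly bi-Lipschitz. Hence the increments $\gamma_i=g_{i+1}-g_i$ satisfy $\|D^l\gamma_i\|_{L^2}\lesssim2^{il}a_i$ for $l\le m+1$. The increments $f_{i+1}-f_i$ satisfy the same bounds.

For $i\le i'$, integration by parts gives
$$|\langle D^m\gamma_i,D^m\gamma_{i'}\rangle|\lesssim2^{-(i'-i)}(2^{im}a_i)(2^{i'm}a_{i'}).$$
Summing yields $\|D^me\|_{L^2}^2\lesssim\sum_{i\ge j}4^{im}a_i^2=r^{-2m}\bar a_j^2$. Finally, $\|e\|_{L^2}\lesssim\sum_{i\ge j}a_i\lesssim\bar a_j$. ∎

### A.4 Proof of Lemma 6

We first recall why composition with $T$ is bounded from $H^m(Y)$ to $H^l(X)$, provided $T\in H^l(X)$ and $1\le l\le m$. This is clear for $l=1$. For $l\ge2$, the terms of $D^l(v\circ T)$ are $(D^iv\circ T)\,D^{l_1}T\cdots D^{l_i}T$, with $(i-1)+\sum_j(l_j-1)=l-1$. Both $Dv$ and $DT$ belong to $L^\infty\cap H^{l-1}$. By Gagliardo–Nirenberg, their derivatives of order $b\le l-1$ belong to $L^{2(l-1)/b}$. Hölder's inequality and the bi-Lipschitz change of variables bound each term in $L^2$.

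It thus suffices to show that $T\in H^m$. By Lemma 2, since $m-1>d/2$,
$$K:=2\sum_i\lambda_i\nabla_xe_i\,\nabla_xe_i^\top\ \in H^{m-1}(X)\otimes H^m(Y).$$
The embedding $\mathcal H\subset C^{1,1/4}$ and Bessel's inequality give
$$\sum_i|e_i(x+h,Tx)-\langle\nabla_xe_i(x,Tx),h\rangle|^2\lesssim|h|^{5/2}.$$
Therefore $G(x+h,Tx)=\frac12h^\top K(x,Tx)h+o(|h|^2)$, so $DT(x)=K(x,Tx)$ almost everywhere.

Suppose $T\in H^l$ with $1\le l\le m-1$. Then $K(x,Tz)\in H^{m-1}\otimes H^l$, and Lemma 2 gives $DT\in H^l$. We conclude by induction, starting from $l=1$. ∎

### A.5 Proof of Lemma 7

Let $\tau_1,\tau_2$ be the shifts in the two indices, so that $\tau_1\tau_2-1=\Delta_1+\tau_1\Delta_2$. We keep half of the binomial expansion of $(\tau_1\tau_2-1)^{4p}$, in analogy with the paraproduct of Bony (1981):
$$\Lambda F=\sum_{a=2p}^{4p}\binom{4p}a\big[\Delta_1^a(\tau_1\Delta_2)^{4p-a}F\big](0,0).$$
In (i) all the retained terms vanish, and in (ii) all the omitted terms vanish.

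For (iii), let $S$ and $N$ be the symmetric and antisymmetric parts of $F$. Both vanish on the diagonal, and $F^2-(F^\top)^2=4SN$.

Let $\Pi_1,\Pi_2$ denote polynomial interpolation at the nodes $0,\dots,p-1$ in each index. Set
$$S^{00}=\Pi_1\Pi_2S,\quad S^{10}=(1-\Pi_1)\Pi_2S,\quad S^{01}=\Pi_1(1-\Pi_2)S,\quad S^{11}=(1-\Pi_1)(1-\Pi_2)S,$$
and likewise for $N$. Since $1-\Pi_i$ and $\Delta_i^p$ have the same kernel, the former factors through the latter. Using the symmetry of $S$, we get
$$|S^{10}|+|S^{01}|\lesssim|\Delta_1^pS|,\qquad|S^{11}|\lesssim|\Delta_1^p\Delta_2^pS|,$$
and likewise for $N$. Now expand
$$SN=(\Pi_2S)(\Pi_2N)+(\Pi_1S)(\Pi_1N)-S^{00}N^{00}+S^{10}N^{01}+S^{01}N^{10}+S^{11}N+(S-S^{11})N^{11}.$$
By (i), $\Lambda$ annihilates the second and third terms. By (ii), it sees only the diagonal of the first term. On the diagonal, that term equals $(S-\Pi_2S)(N-\Pi_2N)$. Hence
$$|\Lambda(SN)|\lesssim|F|\,|\Delta_1^p\Delta_2^pF|+|\Delta_1^pN|\,|\Delta_1^pS| .$$

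It remains to bound $|\Delta_1^pS|$ by a multiple of $\Sigma=\sum_{a=1}^{p-1}|\Delta_1^a\Delta_2^{p-a}F|$. Every difference $\Delta_1^a\Delta_2^bS$ with $a,b\ge1$ and $a+b\ge p$ is $O(\Sigma)$. Since $S$ vanishes on the diagonal,
$$\big[(\Delta_1+\Delta_2+\Delta_1\Delta_2)^pS\big](i,i)=0\qquad(0\le i\le3p).$$
The two pure terms of this expansion are equal, by symmetry of $S$. All the other terms are $O(\Sigma)$. So $\Delta_1^pS(i,i)=O(\Sigma)$. Changing the second index adds boundedly many entries of $\Delta_1^p\Delta_2S$, which are also $O(\Sigma)$. ∎

### A.6 Proof of Lemma 8

Let $r=|h|$ and $\beta(\xi)=\min(1,r|\xi|)$. Each entry of $\Delta_1^a\Delta_2^bF$ has the form
$$\iint e^{ix\cdot(\xi+\eta)}\mathfrak m(\xi,\eta)\widehat F(\xi,\eta)\,d\xi\,d\eta,\qquad|\mathfrak m|\lesssim\beta(\xi)^a\beta(\eta)^b. \tag{17}$$
We have
$$\int\beta^{2p}\langle\eta\rangle^{-2m}d\eta\lesssim r^{2m-d},\qquad\int\beta^2\langle\eta\rangle^{-2m}d\eta\lesssim r^2. \tag{18}$$
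The first bound in (18) and Cauchy–Schwarz prove the pointwise claim.

Suppose that $|\mathfrak m|\lesssim\beta(\xi)^{m+1}\beta(\eta)^b$. By Plancherel and Cauchy–Schwarz, the squared $L^2(dx)$ norm of (17) is at most a constant times
$$\int\beta^{2b}\langle\eta\rangle^{-2m}d\eta\ \iint\beta(\xi)^{2m+2}\langle\eta\rangle^{2m}|\widehat F|^2 .$$
For $\Delta_1^p\Delta_2^pF$, we use this with $b=p$. For $\Delta_1^a\Delta_2^{p-a}F$, we use it with $b=1$ on $\{|\xi|\ge|\eta|\}$, and with $\xi,\eta$ exchanged on the complement.

By (18), after division by the respective powers of $r$, each contribution is at most a constant times
$$r^{-2m-d}\iint\beta(\xi)^{2m+2}\langle\eta\rangle^{2m}|\widehat F|^2,$$
or the symmetric expression. We conclude using $\int\min(1,|h||\xi|)^{2m+2}|h|^{-2m-d}dh=C|\xi|^{2m}$. ∎

## B Proofs from Section 4

**Proof of Lemma 12.** We first bound $\psi$ in $L^2$ by the usual effective dimension argument (see Bach, 2017).

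Let $\tau=\varepsilon^{2k}$, and equip $\mathcal H$ with the squared norm $\|\psi\|_{L^2(\varrho)}^2+\tau\|\psi\|_{\mathcal H}^2$. Let $\omega$ be the Fourier weight of $\mathcal H$, namely $\langle(\xi,\eta)\rangle^{2m}$ in case (I) and $\langle\xi\rangle^{2m}\langle\eta\rangle^{2m}$ in case (P). By extension and a dyadic summation, point evaluations have squared norm at most
$$\mathcal N=C\iint(1+\tau\omega)^{-1}\lesssim\varepsilon^{-2d}\log(1/\varepsilon)\lesssim C_0^{-2d}\,\ell/\log(2\ell/\delta).$$

Let $\Sigma$ be the second moment operator of the evaluations under $\varrho$, and let $\hat\Sigma$ be its empirical version. Then $\operatorname{tr}\Sigma\le\mathcal N$ and $\|\Sigma\|\le1$. Testing on constants gives $\|\Sigma\|\gtrsim1$. In this situation the operator Bernstein inequality (Minsker, 2017) gives
$$\mathbb P\big(\|\hat\Sigma-\Sigma\|>1/2\big)\le C\mathcal Ne^{-c\ell/\mathcal N},$$
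which is at most $\delta$ for $C_0$ large.

Outside this event, let $\psi$ vanish at the constraint points, with $\|\psi\|_{\mathcal H}=1$. Then
$$\|\psi\|_{L^2(\varrho)}^2=\langle\psi,(\Sigma-\hat\Sigma)\psi\rangle\le\tfrac12\big(\|\psi\|_{L^2(\varrho)}^2+\tau\big),$$
so $\|\psi\|_{L^2(Z)}\lesssim\varepsilon^k$.

Now extend $\psi$, and split it into Littlewood–Paley blocks $\psi_{ij}$ with $\langle\xi\rangle\asymp2^i$ and $\langle\eta\rangle\asymp2^j$. In both cases,
$$\|\psi_{ij}\|_{L^2}\lesssim\min\big(\varepsilon^k,2^{-k(i+j)/2}\big).$$
Bernstein's inequality in $y$, followed by Cauchy–Schwarz against the first marginal of $\pi$, gives
$$\int|\psi_{ij}|\,d\pi\le\int\sup_y|\psi_{ij}(x,y)|\,d\pi\lesssim\sqrt L\,2^{jd/2}\|\psi_{ij}\|_{L^2}.$$
By symmetry, $j$ may be replaced by $\min(i,j)$. Grouping the blocks according to $b=i+j$, we obtain
$$\int|\psi|\,d\pi\lesssim\sqrt L\sum_{b\ge0}2^{bd/4}\min\big(\varepsilon^k,2^{-kb/2}\big)\lesssim\sqrt L\,\varepsilon^{k-d/2}.\qquad∎$$
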